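\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cL}{{\cal L}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{Random Access With Many Sources: The Stability and Throughput Regions Coincide When Each Arrival Rate Is Small}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A slotted ALOHA system with $N$ buffered sources, independent Bernoulli arrivals and fixed transmission probabilities is considered. A long-standing conjecture states that the arrival rates which can be stabilized are exactly those which can be carried when all sources are backlogged. The conjecture is proved here for every $N$, provided that each individual arrival rate is at most a positive constant which does not depend on $N$. There is no error term, and neither the total load nor the transmission probabilities are restricted. It follows that the two regions coincide along all but a fraction of directions that is exponentially small in $N$. The channel is the collision channel, possibly with a fixed erasure probability common to all sources; if there are several destinations, they share the same reception outcome. The proof rests on an entropy balance for the stationary queues. The constant is small and is not computed, and larger individual rates are not covered.
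\end{abstract}

%====================
\section{Introduction}
%====================

Two rate regions are associated with finite-user random access. The throughput region assumes that every source always has a packet, and it has been known since Abramson \cite{Abramson77}. The stability region allows queues to empty, which couples their service rates. Tsybakov and Mikhailov \cite{TM79} posed the stability problem and solved it for two sources and for identical sources with identical transmission probabilities. Dominant systems \cite{RaoAE88} and the stability rank \cite{LuoAE99} later gave bounds for $N$ sources, and Szpankowski \cite{Szpa94} gave an exact condition in terms of joint queue statistics that are generally unknown.

It was conjectured in \cite{RaoAE88} that the two regions coincide once the transmission probabilities are optimized. The stability region would then also equal the Shannon capacity region of the collision channel without feedback \cite{MM85}. Anantharam \cite{Anantharam} proved this for a particular arrival process that is correlated across sources. Luo and Ephremides \cite{LuoAE06} related the conjecture to an unproved monotonicity property. Shrader and Ephremides \cite{SE07} carried it to broadcast and supported it numerically for up to ten sources. For many sources, the closest result is that of Bordenave, McDonald and Prouti\`ere \cite{BMP12}, whose mean field approximation becomes accurate as $N\to\infty$ with small transmission probabilities. An approximation of that kind cannot exclude a gain over the throughput region at any finite $N$. Further history is given in \cite{XWW17}.

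The conjecture is a statement about the sign of a correlation. If the queues tended to be busy at different times, they would collide less often than independent sources do. The argument of \cite{Anantharam} excludes this through Harris' correlation inequality, which requires that no transition raise one queue while lowering another. Independent arrivals violate that requirement. Indeed, since at most one packet leaves in a slot, the increments of two backlogged queues are negatively correlated.

In this work we prove the conjecture, for independent Bernoulli arrivals and every $N$, on the cube where each arrival rate is at most a constant $\epsilon_0$. For large $N$ this cube contains the boundary of the throughput region in almost every direction. The transmission probabilities are arbitrary and may be close or equal to one.

We do not show that individual pairs of queues are positively correlated. Instead we observe that the entropy produced in one slot and the throughput lost to correlation have, to leading order, the same pair terms. The first is nonnegative, and most of the proof shows that it also dominates the difference between the two. Comparing a Markov chain with a reference measure in this way goes back to Donsker and Varadhan \cite{DV75} and to the relative entropy method \cite{Yau91}. Entropy production by a single discrete queue was studied in \cite{PG03}, and our reference measure comes from the reversible queue of \cite{HB76}. We also use the standard random-splitting form of decoupling \cite{dlPG99}.

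%======================================================
\section{Model and formulation}
%======================================================

There are $N\ge2$ sources with infinite buffers. Let $Q_i$ be the length of queue $i$ at the start of a slot. Each source with $Q_i>0$ transmits with probability $p_i$. A packet is received if it is the only one transmitted and the slot is not erased. Slots are erased independently with probability $1-q$, where $q\in(0,1]$ is fixed. A received packet is acknowledged at once and leaves its queue. Let $D_i$ indicate a departure from queue $i$. The queue lengths after the departure and at the start of the next slot are
\begin{equation*}
Y=Q-D,\qquad Q'=Y+A,
\end{equation*}
where the $A_i$ are Bernoulli with means $\lambda_i\in(0,1)$, independent across sources and slots. The case $q=1$ is the classical collision channel. In the $N$-source model of \cite{SE07}, we cover one destination with a common reception probability $q$, and any number of destinations with $q=1$.

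\subsection{Queueing stability}

The system is \emph{stable} if the Markov chain $Q$ has a stationary distribution. This forces $p_i>0$ for all $i$ and $p_i=1$ for at most one $i$. The empty state is then accessible from every state and is positive recurrent. The \emph{stability region} is the set of $\lambda$ for which some $p\in[0,1]^N$ gives a stable system.

\subsection{Dominant systems and the throughput region}

When all sources are backlogged, source $i$ is served at rate
\begin{equation*}
\mu_i(p)=q\,p_i\prod_{j\ne i}(1-p_j).
\end{equation*}
The \emph{throughput region} is the set of $\lambda$ such that, for some $p$, $\lambda_i<\mu_i(p)$ for all $i$. Two systems driven by the same transmission decisions and erasures preserve the componentwise order of their queues. This gives two standard facts \cite{TM79,RaoAE88}. The throughput region is contained in the stability region, and a stable system remains stable when its arrival rates are lowered.

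%=========================================================
\section{A network of $N$ sources with small arrival rates}
%=========================================================

\subsection{Stability and throughput regions}

\begin{theorem}\label{thm:main}
For every $q\in(0,1]$ there is an $\epsilon_0>0$ with the following property. For every $N\ge2$ and every $\lambda\in(0,\epsilon_0]^N$, the vector $\lambda$ lies in the stability region if and only if it lies in the throughput region.
\end{theorem}

Both regions lie in $\{\sum_i\lambda_i\le1\}$. They therefore agree along every ray whose direction, normalized to sum to one, has all entries at most $\epsilon_0$. Under the uniform distribution on directions, a given entry exceeds $\epsilon_0$ with probability $(1-\epsilon_0)^{N-1}$.

\begin{corollary}
The two regions coincide along all directions except a fraction of at most $N(1-\epsilon_0)^{N-1}$. For $N\ge1/\epsilon_0$, equal arrival rates can be stabilized by some transmission probabilities, equal or not, if and only if their sum is less than $q(1-1/N)^{N-1}$.
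\end{corollary}

Theorem \ref{thm:main} reduces to a statement about boundary points.

\begin{theorem}\label{thm:bdry}
For every $q\in(0,1]$ there is an $\epsilon>0$ such that, if $\theta\in(0,\epsilon]^N$, $\sum_i\theta_i=1$ and $\lambda=\mu(\theta)$, then the system is unstable for every $p\in[0,1]^N$.
\end{theorem}

To see the reduction, given $\lambda$ choose $t>0$ so that the numbers $\theta_i=t\lambda_i/(1+t\lambda_i)$ sum to one. Then $\mu(\theta)$ is a multiple of $\lambda$. If $\lambda$ is outside the throughput region, then $\mu(\theta)\le\lambda$, so stability at $\lambda$ would imply stability at $\mu(\theta)$. Also $\mu_i(\theta)\ge q\theta_i^2$. Hence $\epsilon_0=q\epsilon^2$ suffices.

From now on $\lambda=\mu(\theta)$ as in Theorem \ref{thm:bdry}. We suppose, for a contradiction, that the system is stable for some $p$, and we take $Q$ stationary.

The proof uses three small parameters, chosen in the order $\kappa$, $\eta$, $\epsilon$, each sufficiently small in terms of the preceding ones. We put $\delta=\eta^{3/4}$. Positive constants $c,C$ depend only on $q$; $C_\kappa$ may also depend on $\kappa$, and $C_\eta$ on $\kappa$ and $\eta$. A quantity $o_\epsilon$ tends to zero as $\epsilon\to0$ with $\kappa,\eta$ fixed. A quantity $o_\eta$ tends to zero as $\epsilon\to0$ and then $\eta\to0$. All estimates are uniform in $N$, $\theta$, $p$ and the numbering of the sources. Logarithms are natural. The lemmas and propositions of this section are proved in the Appendix.

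\begin{lemma}\label{lem:rank}
$\sum_ip_i\sqrt{\theta_i}=o_\epsilon$ and $\sum_i\theta_i\log^+(p_i/\theta_i)\le4/e+o_\epsilon$.
\end{lemma}

\subsection{Flow balance and entropy balance}

Define the constants
\begin{equation*}
F=q\prod_j(1-\theta_j),\quad a_i=\frac{\theta_i}{1-\theta_i},\quad b_i=1-F-\lambda_i,\quad s_i=p_i(F+\lambda_i),\quad h_i=\frac{s_i(1-\lambda_i)}{F(1-s_i)}.
\end{equation*}
Then $\lambda_i=Fa_i$, and $s_i$ is the service rate that source $i$ would have if every other source $j$ transmitted independently with probability $\theta_j$. We have $q/3\le F\le1/e$, $s_i\le0.37$ and $p_i\le h_i\le2p_i$. Stability gives $\lambda_i\le p_i$, so $a_i\le Cp_i$. The basic random variables are
\begin{equation*}
w_i=h_i\one\{Y_i>0\}-a_i,\qquad y_i=(1-s_i)w_i .
\end{equation*}
They satisfy $|w_i|\le Cp_i$ and $-a_i\le y_i\le1$. For a set $S$ of sources let
\begin{gather*}
\zeta_S=\prod_{i\in S}(1-y_i),\qquad T_S=\sum_{i\in S}y_i\prod_{j\in S\setminus i}(1-y_j),\qquad U_S=1-\zeta_S-T_S,\\
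e^{\Psi_S}=1+V_S=\prod_{i\in S}(1+Fw_i)-F\sum_{i\in S}w_i\prod_{j\in S\setminus i}(1-b_jw_j).
\end{gather*}
A subscript $k$ stands for $S=\{1,\dots,k\}$. As polynomials in $w$, neither $U_S$ nor $V_S$ has a constant or linear term. Their coefficients of $w_iw_j$ are, respectively,
\begin{equation}\label{eq:pairs}
(1-s_i)(1-s_j)\qquad\mbox{and}\qquad F(2-F-\lambda_i-\lambda_j).
\end{equation}

Given a numbering of the sources, write $\E_k$ for expectation conditioned on $Y_1,\dots,Y_{k-1}$, and set
\begin{equation*}
m_k=\E_kw_k,\quad d_k=\min\Big(\frac{m_k^2}{a_k},|m_k|\Big),\quad \rho_k=\E_k\one\{Q_k'>0\},\quad J_k=\rho_k\,\kl\Big(\frac{\lambda_k}{\rho_k}\Big\|s_k\Big),
\end{equation*}
where $\kl$ is the binary relative entropy. Finally let
\begin{equation*}
P_i=\Pr\{D_i=1\,|\,Y\},\quad \hat P_i=\lambda_ie^{-\Psi_N}\prod_{j\ne i}(1-b_jw_j),\quad \cE=\sum_i\E\Big(\sqrt{P_i}-\sqrt{\hat P_i}\Big)^2 .
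\end{equation*}

\begin{lemma}\label{lem:bal}
For every numbering,
\begin{equation}\label{eq:bal}
\E U_N=0,\qquad \E\Psi_N\ge\cE+\sum_k\E J_k .
\end{equation}
If $S$ is an initial segment of the numbering and $p_i\le1/10$ on $S$, then $\hat P_i\le C\lambda_i$ for $i\in S$, and
\begin{equation}\label{eq:marg}
\E\Psi_S\ge\sum_{k\in S}\E J_k-\E\big(\E[\zeta_{S^c}|Y_S]-1\big)^2 .
\end{equation}
\end{lemma}

If $\Psi_N$ were a positive multiple of $U_N$, then (\ref{eq:bal}) would force $\cE$ and every $J_k$ to vanish. We show that the difference between the two functions is too small to prevent this. Since these quantities have no useful a priori lower bound, every error has to be measured relative to them.

\subsection{Slow and fast sources}

Call source $i$ \emph{slow} if $p_i\le\eta$ and \emph{fast} otherwise. Number the slow sources $1,\dots,n$ in any order. Number the fast sources $n+1,\dots,N$ in a fixed order of nondecreasing $s_i$. By Lemma \ref{lem:rank},
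\begin{equation}\label{eq:light}
\sum_ia_ip_i=o_\epsilon,\qquad \sum_{i>n}a_i\log(1/\theta_i)=o_\epsilon .
\end{equation}
In particular $n\ge2$. Define the events
\begin{equation*}
G=\Big\{|\zeta_n-1|+|T_n|\le\tfrac1{100}\Big\},\qquad G_1=\Big\{\Big|\sum_{i\le n}w_i\Big|+\Big(\sum_{i\le n}w_i^2\Big)^{1/2}\le\delta\Big\}\subset G .
\end{equation*}
Call source $i$ \emph{busy} if $Y_i>0$. Let $B$ be the event that $G_1$ fails or at least two fast sources are busy. Put $\upsilon=n$ on $G_1^c$. On $G_1$, let $\upsilon$ be the index of the second busy fast source, or $N$ if there is none. For $k>n$ the event $H_k=\{k\le\upsilon\}$ is determined by $Y_1,\dots,Y_{k-1}$. Set
\begin{gather*}
\nu_i=a_ih_i\one\{Y_i=0\},\qquad \Delta=\sum_{k\le n}d_k,\qquad \Sigma_k=\E\Big[\sum_{i<k}w_i^2;H_k\Big],\\
\cA=\max\E\min(1,\Delta),\qquad \cD=\E\sum_{i<j\le n}\nu_i\nu_j,\\
\cL=\eta\sum_{k>n}a_k\Sigma_k+\E\sum_{n<k\le\upsilon}d_k+\E\big[(\zeta_\upsilon-\zeta_N)^+;G\big],\qquad \cK=\cE+\cA+\cL+\cD/\eta .
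\end{gather*}
The maximum in $\cA$ is over all orders of the slow sources, so $\cK$ does not depend on that order. It is finite.

Let $\beta=(1+\delta)F(2-F)$ and $R_k=\Psi_k-\beta U_k$. Let $R^*=R_n$ on $G$, and let $R^*=R^\circ$ on $G^c$, where
\begin{equation*}
R^\circ=\sum_{i\le n}\log(1+Fw_i)-FT_n-\beta U_n .
\end{equation*}
The first proposition removes the fast sources, the second treats the slow ones, and the third bounds how often two slow queues are empty together.

\begin{proposition}\label{prop:fast}
$\E R_N-\sum_{k>n}\E J_k\le\E R^*-c\cL+o_\epsilon\cK$.
\end{proposition}

\begin{proposition}\label{prop:slow}
For every order of the slow sources, $\E R^*-\sum_{k\le n}\E J_k\le-c\,\E\min(1,\Delta)+C\kappa\cK$.
\end{proposition}

\begin{proposition}\label{prop:empty}
$\cD\le C\eta\cE+o_\epsilon\cK$.
\end{proposition}

\begin{IEEEproof}[Proof of Theorem \ref{thm:bdry}]
Use an order that attains $\cA$. By (\ref{eq:bal}) and Propositions \ref{prop:fast} and \ref{prop:slow},
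\begin{equation*}
\cE\le\E R_N-\sum_k\E J_k\le-c(\cA+\cL)+C\kappa\cK .
\end{equation*}
Proposition \ref{prop:empty} gives $\cK\le C(\cE+\cA+\cL)$. Hence $\cK\le C\kappa\cK$, and $\cK=0$ once $\kappa$ is small. But the empty state has positive stationary probability and $n\ge2$, so $\cD>0$. This is a contradiction.
\end{IEEEproof}

%===================
\section{Conclusions}
%===================

We have shown that queue interaction cannot enlarge the set of rates that slotted ALOHA supports, as long as the arrivals are independent and Bernoulli and no source has rate above a fixed constant. In that range the transmission probabilities that are optimal for backlogged sources are also exactly optimal for stability, at every finite $N$.

The conjecture is not settled in full. Small individual rates are needed here to control the terms of order three and higher and the mismatch in (\ref{eq:pairs}). The entropy balance also uses memoryless service, so it does not cover broadcast to several destinations with independent erasures.

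\section{Appendix}

\subsection{Proof of Lemma \ref{lem:rank}}

For this proof only, number the sources so that $\lambda_i(1-p_i)/p_i$ is nondecreasing. The necessary condition of \cite{LuoAE99} (see also \cite[Theorem 5]{SE07}) implies
\begin{equation}\label{eq:rank}
\sum_{i\le k}\lambda_i\le q\prod_{j>k}(1-p_j),\qquad 1\le k\le N .
\end{equation}
We include a short argument. The case $k=N$ is clear. For $k<N$, give the sources $j>k$ infinite backlogs and start the others empty. Write $A_j(u,t]$ and $D_j(u,t]$ for counts over an interval. The original system, started with arbitrarily long queues at the sources $j>k$, must empty. So almost surely some $j>k$ has infinitely many times $t$ at which $A_j(0,t]-D_j(0,t]$ reaches a new minimum. At these times $D_j(u,t]\ge\lambda_j(t-u)-o(t)$, uniformly in $u\le t$.

While a source $i\le k$ is backlogged, $p_j(1-p_i)D_i-p_i(1-p_j)D_j$ is a bounded martingale difference. If $i$ is backlogged throughout $(u,t]$, the strong law and the ordering therefore give $D_i(u,t]\ge\lambda_i(t-u)-o(t)$. (If $p_i=1$, they give $t-u=o(t)$.) Thus $Q_i=o(t)$ at these times. The first $k$ sources can succeed only in unerased slots in which all the others are silent, and (\ref{eq:rank}) follows.

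Put $\Theta_k=\sum_{i\le k}\theta_i$. For $0<u<1$, let $k(u)$ be the first index with $\Theta_k>u$. Since $\lambda_i\ge q\theta_i(1/e-o_\epsilon)$, (\ref{eq:rank}) gives
\begin{equation}\label{eq:tail}
\sum_{k:\Theta_k>u}p_k\le p_{k(u)}+1+\log(1/u)+o_\epsilon .
\end{equation}
As $\theta_k\le\min(\epsilon,\Theta_k)$, integrating against $du/(2\sqrt u)$ over $(0,\epsilon)$ proves the first claim.

For the second, let $t_k=\max(e,1/\Theta_k)$ and use $\log^+x\le\log t_k-1+x/t_k$. We have
\begin{equation*}
\sum_k\theta_k\log t_k\le\int_0^1\log\max(e,1/u)\,du=1+1/e .
\end{equation*}
Integrating (\ref{eq:tail}) over $(0,1/e)$ gives $\sum_kp_k/t_k\le\sum_k\theta_kp_k+3/e+o_\epsilon$. Adding these bounds completes the proof.

\subsection{Proof of Lemma \ref{lem:bal}}

If $f(Q')-f(Q)$ is integrable, its mean is zero. This follows by truncating $f$ and applying dominated convergence. In particular $\E D_i=\lambda_i$.

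Given $Y$, the sources transmit independently in the next slot, with probabilities
\begin{equation*}
p_i\big(\lambda_i+(1-\lambda_i)\one\{Y_i>0\}\big)=\theta_i+(1-\theta_i)y_i .
\end{equation*}
Since $\sum_i\theta_i=1$, the conditional mean of $\sum_i(1-\theta_i)D_i$ in that slot is $F(\zeta_N+T_N)$. Its unconditional mean is $\sum_i(1-\theta_i)\lambda_i=F$. Hence $\E U_N=0$.

Now let $S$ be the set of all sources, or a segment as in the statement. Define the measure $\gamma^-(x)=\prod_{i\in S}(a_i/h_i)^{x_i}$, which need not be finite. Let $\gamma^+$ be its image under one step of arrivals. In one coordinate, with $w=h\one\{x>0\}-a$,
\begin{gather*}
\gamma^+(x)=(1+Fw)\gamma^-(x),\qquad p\,\gamma^+(x+1)=\theta\gamma^-(x),\\
(1-p\one\{x>0\})\gamma^+(x)=(1-\theta)(1-bw)\gamma^-(x).
\end{gather*}
Let $K$ be the departure kernel of the sources in $S$ when each $j\notin S$ transmits independently with probability $\theta_j$. Apply $K$ to $\gamma^+$. The mass entering $x$ through a departure at $i$ is $\lambda_i\gamma^-(x)\prod_{j\in S\setminus i}(1-b_jw_j)$. The mass leaving $x$ in that way is $1+w_i/a_i$ times as large. The image of $\gamma^+$ is therefore $e^{\Psi_S}\gamma^-$.

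Let $\hat K(D|Y)$ and $\hat L(A|Q')$ be the reversals of these two steps by Bayes' rule. Under $\hat L$ the $A_i$ are independent with means $s_i\one\{Q_i'>0\}$. When $S$ contains all sources, $\hat K$ gives probability $\hat P_i$ to a departure at $i$. Counting only idle slots shows that $e^{\Psi_N}\ge\prod_j(1-\theta_j)(1-b_jw_j)$. So $\hat P_i\le C\lambda_i$ when $p_i\le1/10$.

Let $f$ be the stationary law of $Q_S$ divided by $\gamma^+$. Bayes' rule, applied to the true chain and to the reference, gives
\begin{equation*}
f(Q_S)\,e^{\Psi_S}\,\frac{\Pr(D_S|Q_S)}{K(D_S|Q_S)}=f(Q_S')\,\frac{\Pr(D_S|Y_S)}{\hat K(D_S|Y_S)}\,\frac{\Pr(A_S|Q_S')}{\hat L(A_S|Q_S')}.
\end{equation*}
The logarithms of the three ratios are integrable, because $D_S$, $A_S$ and the reference kernels take finitely many values. Take logarithms and expectations. The terms in $f$ cancel, and each ratio yields a conditional relative entropy.

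By the chain rule and convexity, the last relative entropy is at least $\sum_{k\in S}\E J_k$. Indeed, $Q_S'$ and $A_1,\dots,A_{k-1}$ determine $Y_1,\dots,Y_{k-1}$ and $\one\{Q_k'>0\}$. Given these variables and $Q_k'>0$, the probability of $A_k=1$ is $\lambda_k/\rho_k$.

If $S$ contains all sources, the first ratio is one. The second relative entropy is at least the squared Hellinger distance, and hence at least $\cE$. This proves (\ref{eq:bal}).

For a segment $S$, the true departure probabilities given $Q_S$ are those of $K$ multiplied by a common factor $\chi(Q_S)$. Here $\chi(Q_S')=\E\big[\E[\zeta_{S^c}|Y_S]\,\big|\,Q_S'\big]$. Under $K$ a departure has probability at most $e^{-0.9}<1/2$. Bounding relative entropy by the chi-square distance, the first relative entropy is at most $\E(\chi-1)^2$. Jensen's inequality now gives (\ref{eq:marg}).

\subsection{Preliminary estimates}

The identities $a_k+m_k=h_k\E_k\one\{Y_k>0\}$ and $s_k-\lambda_k=F(1-s_k)(h_k-a_k)$, together with the definition of $d_k$, give
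\begin{gather}
|m_k|\le\min\big(\sqrt{a_kd_k},a_k\big)+d_k,\qquad \E_k|w_k|\le2a_k+|m_k|,\label{eq:m}\\
\E_kw_k^2\le2\E_k\nu_k+Cp_kd_k,\qquad a_k(s_k-\lambda_k)^2\le Cp_k\E_k\nu_k+Cp_k^2d_k .\label{eq:var}
\end{gather}
Let $r_k=s_k\rho_k/\lambda_k=1+(1-s_k)m_k/a_k$, so that $0<r_k\le p_k/\theta_k$. Then
\begin{equation}\label{eq:J}
J_k\ge\lambda_k(r_k-1-\log r_k)\ge cd_k,\qquad \E_k\log(1+Fw_k)-J_k\le\lambda_k\log r_k+Ca_kp_k .
\end{equation}
For the last bound, drop the index and write $\pi=\E_k\one\{Y_k>0\}$. The left side equals
\begin{equation*}
\log(1-\lambda)+\lambda\log r-(\rho-\lambda)\log(1-\lambda/\rho)-\lambda\pi\log(1-s).
\end{equation*}
The third term is at most $\lambda$, and the first is at most $-\lambda$.

On the box $\prod_i[-a_i,1]$, the functions $\zeta_S$ and $T_S$, their partial derivatives, and $\sum_i|y_i|\prod_{j\ne i}(1-y_j)$ are bounded by $C$. Also $T_S\ge-\zeta_S$. Put $\tilde y_i=(1-\lambda_i)w_i/(1+Fw_i)$, which equals $y_i$ for a busy source and $-a_i$ otherwise. Factoring $\prod_i(1+Fw_i)$ out of $e^{\Psi_S}$ and using (\ref{eq:light}), we get
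\begin{equation}\label{eq:split}
\Psi_S=\sum_{i\in S}\log(1+Fw_i)+\log(1-F\tilde T_S),\quad \tilde T_S=\sum_{i\in S}\frac{\tilde y_i}{1-\lambda_i}\prod_{j\in S\setminus i}(1-\tilde y_j)=T_S+o_\epsilon .
\end{equation}

The rest of this subsection concerns slow sources, in a given order. Let $\alpha$ be a deterministic complex vector with $|\alpha_j|\le C$. Define $\nu_S=\sum_{j\in S}\nu_j$, $\bar m_k=\sum_{j\le k}|m_j|$, and
\begin{equation*}
\phi_S=\max_k\Big|\sum_{j\in S,\,j\le k}\alpha_jw_j\Big|+\Big(\sum_{j\in S}w_j^2\Big)^{1/2},\qquad Z_k^\alpha=\prod_{j\le k}(1-\alpha_jw_j)-1+\sum_{j\le k}\alpha_jw_j .
\end{equation*}
Let $\tau$ be the first $k\le n$ with $\bar m_k>\kappa$ or $\sum_{j<k}|w_j|>5$, and let $\tau=n+1$ if there is none. The event $\{k<\tau\}$ is determined by $Y_1,\dots,Y_{k-1}$. Put
\begin{equation*}
H=\{\tau>n\},\qquad W(\alpha,\alpha')=\sum_{i\ne j\le n}\alpha_i\alpha_j'\,\E[w_iw_j;H].
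\end{equation*}
A \emph{random split} $(S,S')$ assigns each slow source independently and uniformly to one of two sets. We write $\E_S$ for the average over splits.

\begin{lemma}\label{lem:conc}
The following hold.
\begin{itemize}
\item[(a)] For disjoint sets $S,S'$ and $0<u\le1$,
\begin{equation*}
\E[\nu_S\min(1,\phi_{S'})^2]\le C\eta\cK,\qquad \E[\min(u,\phi_S)^2\min(u,\phi_{S'})^2]\le C(\eta+u^2)\cK .
\end{equation*}
\item[(b)] $\Pr\{\phi_n>u\}\le Cu^{-4}\cK$ for $\delta\le u\le1$.
\item[(c)] Outside an \emph{exceptional} event of probability $o_\eta\cK$, we have $|\sum_{j\le k}\alpha_j(w_j-m_j)|\le\kappa^3$ for all $k$ with $\bar m_k\le1/\kappa$.
\item[(d)] Outside an exceptional event, $H^c$ implies $\Delta\ge c\kappa^2$. Hence $\Pr(H^c)\le C\kappa^{-2}\cK$. Moreover,
\begin{equation*}
\E\max_{k<\tau}|Z_k^\alpha|^2\le C\kappa^2\cK,\qquad \big|\E[Z_n^\alpha;H]-\tfrac12W(\alpha,\alpha)\big|\le C\kappa\cK .
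\end{equation*}
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) List $S'$ first and then $S$ in its given order, and let $\Delta'$ be the value of $\Delta$ for this new order. Stop just before the running sum of the $d_j$ exceeds one. Doob's inequality, (\ref{eq:m}) and (\ref{eq:var}) give
\begin{equation*}
\E[\min(1,\phi_S)^2\,|\,Y_{S'}]\le C\,\E[\nu_S+\min(1,\Delta')\,|\,Y_{S'}].
\end{equation*}
Use this with the two sets exchanged and multiply by $\nu_S=o_\epsilon$. The first expectation in (a) is then at most $C\cD+o_\epsilon\cA$. Multiplying the displayed inequality by $\min(u,\phi_{S'})^2$ gives the second bound.

(b) Suppose $\phi_n>u$, put $\sigma^2=\sum_jw_j^2$, and fix a small constant $c_1$. If $\sigma\ge c_1u$, then $|w_j|\le C\eta\ll\sigma$. By Chebyshev's inequality, each half of a random split then carries at least $\sigma^2/4$, with probability at least $1/2$. If $\sigma<c_1u$, some partial sum has modulus above $u/2$. With probability at least $1/2$, both of its halves have modulus at least $u/8$. In either case $\phi_S,\phi_{S'}\ge cu$, and (a) applies.

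(c) If this martingale reaches modulus $\kappa^3/3$, then $\phi_n$ or $\bar m_n$ exceeds $c\kappa^3$. By (b) and (\ref{eq:m}), that has probability at most $C_\kappa\cK$. Its jumps are at most $C\eta$, and its total conditional variance while $\bar m_k\le1/\kappa$ is at most $C\eta/\kappa$. By Doob's inequality, the conditional probability of going on to $\kappa^3$ is $o_\eta$.

(d) Since $w_j$ takes two values, $|w_j|$ is an affine function of $w_j$ with slope in $[-1,1]$. By (c) and (\ref{eq:m}), outside an exceptional event $\tau\le n$ can occur only through $\bar m_\tau>\kappa$. This forces $\Delta\ge c\kappa^2$.

For $k<\tau$ let $f_S(t)=\prod_{j\in S,\,j\le k}(1-t\alpha_jw_j)$. Taylor's formula gives
\begin{equation*}
Z_k^\alpha=4\int_0^1(1-t)\,\E_S\big[f_S'(t)f_{S'}'(t)\big]\,dt .
\end{equation*}
The products are bounded, so $|f_S'|\le C\big(|\sum\alpha_jw_j|+\sum w_j^2\big)$, with sums over $j\in S$, $j\le k$. This is always at most $C$. It is at most $C\min(\kappa,\phi_S)$ outside the exceptional event for $\alpha\one_S$. Part (a) now bounds $\E\max_{k<\tau}|Z_k^\alpha|^2$.

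Finally, the remainder $Z^\alpha_{\tau-1}-\sum_{i<j<\tau}\alpha_i\alpha_jw_iw_j$ equals $-\sum_{k<\tau}\alpha_kw_kZ^\alpha_{k-1}$. In its mean we may replace $w_k$ by $m_k$. Since $\E\bar m_{\tau-1}^2\le C\cA$, the Cauchy--Schwarz inequality bounds that mean by $C\kappa\cK$. The remainder is bounded and equals $e^{-t}-1+t-t^2/2+O(\eta)$, where $t=\sum_{j<\tau}\alpha_jw_j$. It is thus $O(\kappa^3)$ outside an exceptional event. Its contribution from $H^c$ is therefore also at most $C\kappa\cK$.
\end{IEEEproof}

For $S$ a set of slow sources,
\begin{equation*}
V_S=Z_n^{-F\one_S}+F\,\partial_zZ_n^{(b+z)\one_S}\big|_{z=0},\qquad U_n=-Z_n^{1-s}+\partial_zZ_n^{(1+z)(1-s)}\big|_{z=0}.
\end{equation*}
Cauchy's formula on $|z|=1$, Lemma \ref{lem:conc}(d) and (\ref{eq:pairs}) give $\E[V_S^2;H]\le C\cK$ and
\begin{equation}\label{eq:quad}
\begin{split}
\E[V_S;H]&=F\sum_{i<j\in S}(2-F-\lambda_i-\lambda_j)\E[w_iw_j;H]+O(\kappa\cK),\\
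\E[U_n;H]&=\tfrac12W(1-s,1-s)+O(\kappa\cK).
\end{split}
\end{equation}

Next,
\begin{equation}\label{eq:rare}
\Pr(G^c)\le C\cK,\qquad \Pr(B)\le C_\eta\cK .
\end{equation}
Indeed, $G$ holds whenever $\phi_n\le c$ for $\alpha=1$, so Lemma \ref{lem:conc}(b) bounds both $\Pr(G^c)$ and $\Pr(G_1^c)$. A fast source $k$ is busy with conditional probability at most $(2a_k+d_k)/\eta$. If an earlier fast source is busy, then $\sum_{i<k}w_i^2\ge\eta^2/4$. So the probability that $G_1$ holds and a second fast source is busy is at most $C_\eta\cL$.

Lastly, for every set $S$ of slow sources, with the complement taken among all $N$ sources,
\begin{equation}\label{eq:env}
\E\big(\E[\zeta_{S^c}|Y_S]-1\big)^2\le C\cK .
\end{equation}
To see this, list $S$ first. Let $\hat\zeta$ be the product $\zeta_{S^c}$, stopped just before the running sum of $d_j$ over slow sources exceeds one, and otherwise stopped after $\upsilon$. Let $x$ be the conditional mean, given $Y_S$, of $\sum d_j$ over the retained factors. Then $\E x\le\cK$. Telescoping and (\ref{eq:m}) give $|\E[\hat\zeta|Y_S]-1|\le C\min(1,\sqrt x+x)\le C\sqrt x$. Furthermore,
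\begin{equation*}
|\zeta_{S^c}-\hat\zeta|\le C\big(\one\{\Delta>1\}+\one_{G^c}+\one_G(\zeta_\upsilon-\zeta_N)^+\big)+o_\epsilon\one_B .
\end{equation*}
The right side is bounded and has mean at most $C\cK$. This proves (\ref{eq:env}).

\subsection{Proof of Proposition \ref{prop:fast}}

\emph{Step 1: the effect of one fast source.} Fix $k>n$ and work on $H_k$. With sums and products over indices below $k$, write
\begin{equation*}
\Pi^+=\prod(1+Fw_i),\qquad \Pi^-=\prod(1-b_iw_i),\qquad \Pi'=\sum_iw_i\prod_{j\ne i}(1-b_jw_j).
\end{equation*}
Then
\begin{equation}\label{eq:inc}
R_k-R_{k-1}=\log(1+Fw_kv')-(1-s_k)Fw_kv,\quad v'=\frac{\Pi^+-\Pi^-+b_k\Pi'}{\Pi^+-F\Pi'},\quad v=\frac\beta FT_{k-1}.
\end{equation}
Define
\begin{equation*}
\Phi_k=\Big|\sum_{i<k}w_i\Big|+\Big(\sum_{i<k}w_i^2\Big)^{1/2},\qquad \xi_k=\delta\Phi_k+\Big|\sum_{i\le n}s_iw_i\Big|+\Big|\sum_{i\le n}\lambda_iw_i\Big|+\sum_{n<i<k}a_i .
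\end{equation*}
On $H_k$ we have $\sum_{i<k}|w_i|\le6$, and so $\xi_k\le C\delta$. At most one fast source $j<k$ is busy; if none is, read $w_j=s_j=0$. The other $w_i$ have a sum $t$ with $|t|\le2\delta$, and a sum of squares at most $C\delta^2$. Expanding the products in these variables gives
\begin{equation}\label{eq:v}
v'=(2-F)(t+w_j)+O(\xi_k),\qquad v=(2-F)\big(t+(1-s_j)w_j\big)+O(\xi_k).
\end{equation}
Put $z=v'-v$. Both $v$ and $z$ lie in $[-C\delta,C]$. Since $s_j|t|\le C\delta w_j$, we have $z=s_jv/(1-s_j)+O(\xi_k)$. Now $s_j\le s_k\le0.37$ and $0.37/0.63^2<0.94$, so
\begin{equation}\label{eq:z}
z^2\le0.95\,s_kv^2+C\xi_k^2 .
\end{equation}

Drop the index $k$ from $s$, $\lambda$ and $\rho$. The increment (\ref{eq:inc}) takes the values
\begin{equation*}
f_0=\log(1-\lambda v')+(1-s)\lambda v,\qquad f_1=\log\Big(1+\frac{s-\lambda}{1-s}v'\Big)-(s-\lambda)v
\end{equation*}
when source $k$ is empty and busy, respectively. Define $\hat s$ by $(1-\lambda)\log\frac{1-\hat s}{1-s}=f_1-f_0$. Provided $\hat s>0$, direct substitution gives
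\begin{equation}\label{eq:step}
\E_k[R_k-R_{k-1}]-J_k=\lambda\Big(\frac{f_0}\lambda-\log\frac{\hat s}s\Big)-\rho\,\kl\Big(\frac\lambda\rho\Big\|\hat s\Big).
\end{equation}
As $\lambda\to0$ with $s,v,v'$ fixed,
\begin{equation*}
\frac{\hat s}s\to e^{-sv}(e^{-z}+X),\qquad \frac{f_0}\lambda-\log\frac{\hat s}s\to-\log(1+e^zX),
\end{equation*}
where
\begin{equation*}
X=\frac{e^{sv}-1-sv}s-(e^{-z}-1+z)\ge(1-C\delta)\frac{sv^2}2-(1+C\delta)\frac{z^2}2\ge c\,sv^2-C\xi_k^2
\end{equation*}
by (\ref{eq:z}). In particular $c\le\hat s/s\le C$ for small $\epsilon$.

For $s\ge F\eta$ these expressions are smooth in all their arguments on the range in question. For every $\lambda$, the expression $f_0/\lambda-\log(\hat s/s)$ vanishes together with its gradient at $v=v'=0$, and $\hat s=s$ there. The two limits therefore hold with errors $o_\epsilon(|v|+|z|)$ and $o_\epsilon(v^2+z^2)$, respectively. As in (\ref{eq:J}), with $r_k$ replaced by $r_k\hat s/s$,
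\begin{equation*}
d_k\le C\rho\,\kl(\lambda/\rho\,\|\,\hat s)+Ca_k(\hat s/s-1)^2\le C\rho\,\kl(\lambda/\rho\,\|\,\hat s)+Ca_k(sv^2+\xi_k^2).
\end{equation*}
Use this for a small fixed fraction of the last term of (\ref{eq:step}), and discard the rest of that term. We obtain, on $H_k$,
\begin{equation}\label{eq:one}
\E_k[R_k-R_{k-1}]-J_k\le-c\,(d_k+\eta a_kv^2)+Ca_k\xi_k^2 .
\end{equation}

\emph{Step 2: second moments.} Let $\hat w_i=w_i$ as long as $\sum_{j\le i}d_j\le1$ and $\sum_{j<i}|w_j|\le10$, and let $\hat w_i=0$ afterwards. By (\ref{eq:rare}), $\E\min(1,\sum_{i\le N}d_i)\le C_\eta\cK$. Hence the conditional means of the $\hat w_i$ satisfy $\E(\sum_i|\E_i\hat w_i|)^2\le C_\eta\cK$. Also, outside an event of probability at most $C_\eta\cK$, $H_k$ holds and $\hat w_i=w_i$ for all $i<k$. Orthogonality of martingale differences then gives, for bounded real $\alpha$,
\begin{equation}\label{eq:orth}
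\tfrac12\E\Big[\sum_{i<k}\alpha_i^2w_i^2;H_k\Big]-C_\eta\cK\le\E\Big[\Big(\sum_{i<k}\alpha_iw_i\Big)^2;H_k\Big]\le2\E\Big[\sum_{i<k}\alpha_i^2w_i^2;H_k\Big]+C_\eta\cK .
\end{equation}
For a fast source, $\E_iw_i^2\ge\frac\eta2(a_i+m_i)\ge\frac\eta2(a_i/2-2d_i)$. Summing along the same stopped sequence gives $\sum_{n<i<k}a_i\le C_\eta(\Sigma_k+\cK)$. By (\ref{eq:light}), the square of this sum is at most $o_\epsilon(\Sigma_k+\cK)$. Since $v=(2-F)\sum_{i<k}y_i+O(\xi_k)$, we conclude from (\ref{eq:v}) and (\ref{eq:orth}) that
\begin{equation}\label{eq:mom}
\E[\xi_k^2;H_k]\le C\delta^2\Sigma_k+C_\eta\cK,\quad \E[v^2;H_k]\ge c\Sigma_k-C_\eta\cK,\quad \E[v'^2;H_k]\le C\Sigma_k+C_\eta\cK .
\end{equation}
Sum (\ref{eq:one}) over $k$, using $\delta^2\ll\eta$ and $\sum_{k>n}a_k=o_\epsilon$. This gives
\begin{equation}\label{eq:near}
\E\Big[R_\upsilon-R_n-\sum_{n<k\le\upsilon}J_k\Big]\le-c\Big(\eta\sum_{k>n}a_k\Sigma_k+\E\sum_{n<k\le\upsilon}d_k\Big)+o_\epsilon\cK .
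\end{equation}

\emph{Step 3: the sources after $\upsilon$.} These occur only on $B$, where a pointwise error $o_\epsilon$ costs $o_\epsilon\cK$. By (\ref{eq:J}) and (\ref{eq:light}),
\begin{equation*}
\E\sum_{k>\upsilon}\big(\log(1+Fw_k)-J_k\big)\le o_\epsilon\cK .
\end{equation*}
By (\ref{eq:split}), it remains to follow $\Gamma_k=\log(1-F\tilde T_k)-\beta U_k$. We may replace $\tilde T_k$ by $T_k$ and set $y_i=0$ for every empty fast source, since this changes $\zeta_k$ and $T_k$ by $o_\epsilon$. Then $y_k\in[0,1]$ for $k>n$. Writing $\zeta=\zeta_{k-1}$ and $T=T_{k-1}$,
\begin{equation*}
\zeta_k-\zeta=-y_k\zeta,\qquad T_k-T=y_k(\zeta-T),\qquad U_k-U_{k-1}=y_kT .
\end{equation*}

On $G$ we have $\zeta=\zeta_n\pi_0$ and $T=\zeta_n\pi_1+T_n\pi_0$. Here $\pi_0$ and $\pi_1$ are the probabilities of zero and one success in independent trials with parameters $y_i$, $n<i<k$. Thus $-\zeta/99\le T\le1.01$. By concavity of the logarithm,
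\begin{equation*}
\Gamma_k-\Gamma_{k-1}\le-Fy_k\Big(\frac{\zeta-T}{1-FT}+\frac\beta FT\Big)\le-\tfrac12Fy_k\zeta .
\end{equation*}
For $T\ge0$ the last step uses $(2-F)(1-1.01F)>1$, which holds for $F\le1/e$. For $T<0$ it uses $|T|\le\zeta/99$. Returning to the original variables, $\Gamma_N-\Gamma_\upsilon\le-\frac F2(\zeta_\upsilon-\zeta_N)^++o_\epsilon\one_B$ on $G$.

On $G^c$ we have $\upsilon=n$, and we first use $\Gamma_N\le-FT_N-\beta U_N+o_\epsilon$. The increments of $-FT_k-\beta U_k$ equal $-Fy_k\big(\zeta+(\beta/F-1)T\big)$. They are nonpositive, because $T\ge-\zeta$ and $0\le\beta/F-1\le1$. Hence $\Gamma_N\le-FT_n-\beta U_n+o_\epsilon$. Combining the two cases with (\ref{eq:near}) proves the proposition.

\subsection{Proof of Proposition \ref{prop:slow}}

\emph{Step 1: a lower bound on all weighted pair sums.} We claim that
\begin{equation}\label{eq:crude}
W(\alpha,\alpha)\ge-C_\kappa\cK\qquad\mbox{for }\alpha\in[0,1]^n .
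\end{equation}
Take a set $S$ of slow sources and a new order that lists $S$ first, with stopping index $\tau'$. In that order, (\ref{eq:marg}) and (\ref{eq:env}) give $\E[\Psi_S-\sum_{k\in S}J_k]\ge-C\cK$. Expand $\Psi_S$ by (\ref{eq:split}), and replace $\log(1+Fw_k)$ by its conditional mean for $k\ge\tau'$. This does not change the expectation. On $\{\tau'>|S|\}$ the resulting variable is at most $\Psi_S\le V_S$. On the complement it is at most $C$, by (\ref{eq:J}) and Lemma \ref{lem:rank}.

The function $V_S$ is bounded on $H$ and on $\{\tau'>|S|\}$, and each of these events fails with probability at most $C_\kappa\cK$. Therefore $\E[V_S;H]\ge-C_\kappa\cK$. Apply (\ref{eq:quad}), and include each $i$ in $S$ independently with probability $\alpha_i$. This yields
\begin{equation*}
\sum_{i\ne j}\alpha_i\alpha_j(g-\lambda_i-\lambda_j)\E[w_iw_j;H]\ge-C_\kappa\cK,\qquad g=2-F .
\end{equation*}
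The bound scales quadratically in $\max_i\alpha_i$. Applying it to each term of
\begin{equation*}
\frac1{g-\lambda_i-\lambda_j}=g\sum_{l\ge0}\frac{\lambda_i^l}{(g-\lambda_i)^{l+1}}\,\frac{\lambda_j^l}{(g-\lambda_j)^{l+1}}
\end{equation*}
proves (\ref{eq:crude}).

\emph{Step 2: the mismatch in (\ref{eq:pairs}).} We first show that, for bounded real $\alpha$,
\begin{equation}\label{eq:sl}
|W(\alpha,s-\lambda)|\le o_\eta\cK .
\end{equation}
Take a random split and put $t=\sum_{i\in S}\alpha_iw_i$. Then $W(\alpha,s-\lambda)=4\E_S\E[t\sum_{j\in S'}(s_j-\lambda_j)w_j;H]$. Pass to an order that lists $S$ first, with stopping index $\tau'$. Replacing the restriction to $H$ by the restriction $j<\tau'$ costs at most $C_\kappa\eta\cK$. We may then replace $w_j$ by $m_j$. For $j<\tau'$ we have $|t|\le C$, so (\ref{eq:m}) and (\ref{eq:var}) give
\begin{equation*}
|t(s_j-\lambda_j)m_j|\le C\sqrt\eta\,d_j+\eta^{-1/2}a_j(s_j-\lambda_j)^2t^2\le C\sqrt\eta\,\big(d_j+\min(1,t^2)\E_j\nu_j\big).
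\end{equation*}
Summing over $j<\tau'$ and using Lemma \ref{lem:conc}(a) proves (\ref{eq:sl}).

Next, $\sum_i\lambda_i|w_i|=o_\epsilon$, so removing the restriction to $H$ changes $W(\lambda,\lambda)$ by $o_\epsilon\cK$. Also $\E w_iw_j\le\E w_i\E w_j+h_ih_j\Pr\{Y_i=Y_j=0\}$ and $\sum_i\lambda_i|m_i|\le o_\epsilon\min(1,\bar m_n)$. Hence
\begin{equation}\label{eq:ll}
W(\lambda,\lambda)\le2\cD+o_\epsilon\cK\le3\eta\cK .
\end{equation}

Let $g'=1+\delta-1/g$, which lies in $[1/3,1]$. By (\ref{eq:quad}) and (\ref{eq:sl}), the quantity $\frac2{Fg}\E[\beta U_n-V_n;H]$ equals, up to $O(\kappa\cK)$,
\begin{multline*}
(1+\delta)W(1-\lambda,1-\lambda)-W(1,1)+\frac2gW(1,\lambda)\\
=\delta\,W\Big(1-\frac{g'\lambda}\delta,1-\frac{g'\lambda}\delta\Big)-\Big(\frac{g'^2}\delta-1-\delta\Big)W(\lambda,\lambda).
\end{multline*}
By (\ref{eq:crude}) and (\ref{eq:ll}), this is at least $-(C_\kappa\delta+C\eta/\delta)\cK=-o_\eta\cK$.

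On $H\cap G$ we have $R^*\le V_n-\beta U_n$. The event $H\cap G^c$ is contained in an exceptional event, and all these functions are bounded on $H$. Using $J_k\ge cd_k$, we obtain
\begin{equation}\label{eq:onH}
\E\Big[R^*-\sum_{k\le n}J_k;H\Big]\le-c\,\E[\Delta;H]+C\kappa\cK .
\end{equation}

\emph{Step 3: the event $H^c$.} Here we use $R^*\le R^\circ+o_\epsilon$, and we again replace $\log(1+Fw_k)$ by its conditional mean for $k\ge\tau$. Call the resulting upper bound on $R^*-\sum_{k\le n}J_k$ the variable $\Omega$. By (\ref{eq:J}) and Lemma \ref{lem:rank}, $\Omega\le C$. Exceptional events therefore contribute at most $o_\eta\cK$, and we exclude them. Put
\begin{equation*}
x=\sum_{k\le n}\theta_k(r_k-1)=\sum_{k\le n}(1-\theta_k)(1-s_k)m_k,\qquad \ell=\sum_{k\le n}\theta_k\log r_k .
\end{equation*}
Then $x>-1$. Jensen's inequality, Lemma \ref{lem:rank} and (\ref{eq:J}) give
\begin{equation}\label{eq:ell}
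\ell\le\min\big(\log(1+x),\,1.48\big),\qquad x-\ell\ge c\Delta .
\end{equation}

We claim that $\zeta_n=e^{-x}+O(\kappa^3)$ and $T_n=xe^{-x}+O(\kappa^3)$. If $\bar m_n\le1/\kappa$, Lemma \ref{lem:conc}(c) gives $\sum y_k=x+O(\kappa^3)$ and $\sum y_k^2=o_\eta$, and the claim follows. Otherwise apply that lemma at the last $k$ with $\bar m_k\le1/\kappa$. The negative parts of the $m_j$ and of the $w_j$ each sum to at most two, so both $x$ and $\sum y_k$ exceed $1/(2\kappa)$. Then $\zeta_n$, $T_n$, $e^{-x}$ and $xe^{-x}$ are all $O(\kappa^3)$.

The variable $\log(1+Fw_k)$ is affine in $w_k$ with bounded slope. By Lemma \ref{lem:conc}(c), the terms with $k<\tau$ may also be replaced by their conditional means, with total error at most $\kappa^3$. So (\ref{eq:J}) gives
\begin{equation*}
\Omega\le F\big(\ell-\varphi(x)\big)+C\kappa^3,\qquad \varphi(x)=xe^{-x}+(2-F)\big(1-(1+x)e^{-x}\big).
\end{equation*}

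It remains to compare $\varphi$ with (\ref{eq:ell}). Since $\varphi$ decreases in $F$, we may take $F=1/e$. Then $\varphi'(x)=e^{-x}(1+(1-F)x)>0$. The derivative of $\varphi(x)-\log(1+x)$ has the sign of
\begin{equation*}
\log(1+x)+\log\big(1+(1-F)x\big)-x ,
\end{equation*}
which is concave, vanishes at zero and has positive slope there. Thus $\varphi(x)-\log(1+x)$ decreases on $(-1,0)$, equals $\frac{1-F}2x^2+O(x^3)$ near zero, and first increases and then decreases on $(0,\infty)$. Finally,
\begin{equation*}
\varphi(3.4)>1.50>\log4.4>1.48 .
\end{equation*}
Consequently $\varphi(x)\ge\min(\log(1+x),1.48)+c\min(1,x^2)$ for all $x>-1$.

For $|x|\le1/2$ we have $x-\ell\le x^2+\log(1+x)-\ell$. In all cases, therefore, (\ref{eq:ell}) gives $\varphi(x)-\ell\ge c\min(1,\Delta)$. Since $\Delta\ge c\kappa^2$ here, the term $C\kappa^3$ is absorbed and $\Omega\le-c\min(1,\Delta)$. Together with (\ref{eq:onH}), this proves the proposition.

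\subsection{Proof of Proposition \ref{prop:empty}}

All unmarked sums and products in this proof run over slow sources. Put
\begin{equation*}
\Pi_i=\prod_{j\ne i}(1-b_jw_j),\qquad \psi_i=1-\Pi_i,\qquad \nu_i'=Fb_i\nu_i .
\end{equation*}
Then $|\psi_i|\le C$, $\nu_i'\le C\eta\lambda_i$ and $\sum_i\nu_i'=o_\epsilon$. Regard $Z_n^b$ as a function $Z(Y)$ of the queue lengths. Stationarity gives $\E Z(Y+A)=\E Z(Y+D)$. Conditioning on $Y$,
\begin{equation*}
\E[Z(Y+A)|Y]-Z(Y)=\sum_i\nu_i'\psi_i+\Xi,\qquad \E[Z(Y+D)|Y]-Z(Y)=\sum_i\nu_i'\psi_i\frac{P_i}{\lambda_i},
\end{equation*}
where
\begin{equation*}
\Xi=\prod_j(1-b_jw_j-\nu_j')-\prod_j(1-b_jw_j)+\sum_i\nu_i'\Pi_i .
\end{equation*}
By Taylor's formula $\Xi\ge0$, and $\Xi\ge c\sum_{i<j}\nu_i\nu_j$ on $G_1$. The part of $\cD$ that comes from $G_1^c$ is $o_\epsilon\cK$. Hence
\begin{equation}\label{eq:vir}
c\cD+\E\sum_i\nu_i'\psi_i^2\le\E\sum_i\nu_i'\psi_i\frac{P_i-\hat P_i}{\lambda_i}+\E\sum_i\nu_i'\psi_i\Big(\frac{\hat P_i}{\lambda_i}-\Pi_i\Big)+o_\epsilon\cK .
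\end{equation}

Let $t_i=\big|\sqrt{P_i}-\sqrt{\hat P_i}\big|$. Since $\hat P_i\le C\lambda_i$, we have $|P_i-\hat P_i|\le C\sqrt{\lambda_i}\,t_i+t_i^2$. The first term on the right of (\ref{eq:vir}) is therefore at most $\frac12\E\sum_i\nu_i'\psi_i^2+C\eta\cE$.

For the second term, put $\hat\Pi=\prod_{n<k\le\upsilon}(1-b_kw_k)$. On $B^c$, $\Psi_N$ is bounded and $\hat P_i/\lambda_i=\Pi_i\hat\Pi e^{-\Psi_N}$. Conditioning on the slow queues $Y_{\le n}$, we obtain for every $i$
\begin{equation*}
\Big|\E\Big[\frac{\hat P_i}{\lambda_i}-\Pi_i\Big|Y_{\le n}\Big]\Big|\le C\Lambda,\qquad \Lambda=\big|\E[\hat\Pi|Y_{\le n}]-1\big|+\E\big[|\Psi_N|\one_{B^c}+\one_B\,\big|\,Y_{\le n}\big].
\end{equation*}
So the second term is at most $\frac12\E\sum_i\nu_i'\psi_i^2+o_\epsilon\E\Lambda^2$. It suffices to show that $\E\Lambda^2\le C_\eta\cK$.

The first summand of $\Lambda$ is handled by telescoping, exactly as $\hat\zeta$ was in (\ref{eq:env}). The probability of $B$ is bounded by (\ref{eq:rare}). On $B^c$ we have $\sum_{k>n}|w_k|\le C$. Writing $v_k'$ for the variable $v'$ in (\ref{eq:inc}), it follows that
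\begin{equation*}
\Psi_N^2\le CV_n^2+C\sum_{k>n}|w_k|v_k'^2\one_{H_k}\qquad\mbox{on }B^c .
\end{equation*}
Since $V_n$ is bounded on $G_1$, $\E[V_n^2;B^c]\le\E[V_n^2;H]+C\Pr(H^c)\le C_\kappa\cK$. By (\ref{eq:m}) and (\ref{eq:mom}), the sum has mean at most $C\sum_{k>n}\E[(a_k+d_k)v_k'^2;H_k]\le C_\eta\cK$. Thus $\E\Lambda^2\le C_\eta\cK$, and (\ref{eq:vir}) gives the proposition.

\end{document}
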